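# Smooth ECE Beyond Binary Outcomes: A Characterization via Littlestone Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The SmoothECE of Błasiok and Nakkiran adds noise to a binary prediction and measures the bias that remains. It is a consistent calibration measure: it is polynomially related to the distance from perfect calibration. We determine when this method works for general outcomes, with forecasts compared through the probabilities they assign to a class of events. We prove that a consistent SmoothECE exists, with constants independent of the number of outcomes, if and only if the class has bounded Littlestone dimension. The square root of the binary theory then becomes a cube root, up to a logarithmic factor, and this exponent is optimal.

In particular, no fixed kernel is consistent for forecasts of a real number under the Kolmogorov distance. We show that a kernel built from the data distribution succeeds there, and in every fixed dimension. Finally, we give classes of VC dimension at most 8 that admit no consistent calibration measure of any kind.

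## 1 Introduction

A forecaster is calibrated if, conditioned on its forecast, the outcome follows that forecast. The usual measure of failure is the Expected Calibration Error (ECE). It conditions on the exact forecast, so an arbitrarily small perturbation can change it by a constant. Błasiok, Gopalan, Hu and Nakkiran [BGHN23] proposed that a good measure should instead be *consistent*, that is, polynomially related to the distance from the nearest calibrated predictor.

For binary outcomes, Błasiok and Nakkiran [BN23] showed that kernel smoothing turns the ECE into a consistent measure. Their kernel does not depend on the data, so it also repairs predictors: adding the same noise to any nearly calibrated predictor makes its ECE small. They extended the construction to other metrics on $[0,1]$, and left open how to extend the theory to many classes.

With $k$ outcomes one can still add Gaussian noise, but the guarantees deteriorate with $k$. This raises two questions. When does some kernel give a consistent measure with no dependence on $k$? And when no kernel does, is smoothing at fault, or is the distance to calibration impossible to measure at all?

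**Events.** The answers depend on how forecasts are compared. Let $Y$ be a finite set of outcomes and $\mathcal F$ a nonempty class of subsets of $Y$, called events. For $a\in\mathbb R^Y$ put
$$\|a\|:=\max_{A\in\mathcal F}|a(A)|.$$
Singletons give the $\ell_\infty$ distance, half-lines give the Kolmogorov distance, and all subsets give total variation. Other examples are short lists of labels and the nodes of a taxonomy. Calibration always refers to the entire forecast distribution. Only the metric depends on $\mathcal F$.

### 1.1 Overview of Method

A good kernel must reveal a forecast up to error $\sigma$, while giving nearly the same output distribution on nearby forecasts. The difficulty is that two forecasts can be close in $\|\cdot\|$ and have disjoint supports.

Our kernel describes the forecast to an online learner. In each round the learner guesses the forecast, and the kernel names a random event on which the guess is nearly as wrong as possible. The output is the transcript. The main step is to choose this event in a way that is Lipschitz in $\|\cdot\|$, however many events there are.

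For the converse, a class of large Littlestone dimension contains a long sequence of thresholds. A Ramsey argument shows that every accurate kernel separates some pair of almost identical forecasts on this sequence.

### 1.2 Summary of Our Contributions

1. **A characterization.** A consistent SmoothECE exists exactly when the Littlestone dimension is bounded. The same condition characterizes data-independent repair, and the consistency of weak calibration (Theorem 1).
2. **The optimal exponent.** For these classes the SmoothECE is at most the cube root of the distance to calibration, up to a logarithmic factor. No larger exponent holds for all of them (Theorems 5 and 12).
3. **Real and vector outcomes.** Under the Kolmogorov distance on $\mathbb R^r$, consistent measures exist even though no fixed kernel gives one (Theorem 13).
4. **VC dimension is not enough.** Some classes of bounded VC dimension admit no consistent measure (Theorem 14).

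| Events | Consistent SmoothECE | Any consistent measure |
|---|---|---|
| Bounded Littlestone dimension (singletons, lists of bounded size, taxonomies of bounded depth) | yes | yes |
| Half-lines, or orthants in $\mathbb R^r$ | no | yes |
| The classes of Theorem 14 | no | no |
| Unbounded VC dimension | no | no |

**Organization.** Section 2 reviews earlier work. Section 3 defines the measure and proves the upper bounds, and Section 4 proves the lower bounds. Section 5 treats measures that use no fixed kernel. Longer proofs are in the appendix.

## 2 Related Works

**Smoothing and Calibration.** Lipschitz tests of calibration are due to Kakade and Foster [KF08]. Foster and Hart [FH18] relate them to smoothed calibration scores, with bounds that depend on the dimension. For binary outcomes, Hartline, Wu and Yang [HWY25] show that differentially private noise converts distance $\delta$ into ECE $O(\sqrt\delta)$, and that this is optimal. See also [GSTT26]. Our Lemmas 2, 3 and 8 are direct analogues of the binary arguments in [BN23, HWY25].

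**Multiclass Calibration.** Gopalan, Hu and Rothblum [GHR24] prove that estimating the distance to calibration in total variation takes exponentially many samples in $k$. They respond by weakening the notion of calibration. We keep the full notion and vary the metric.

**Privacy and Littlestone Dimension.** Littlestone dimension characterizes private learning and private synthetic data [ALMM19, BLM20, GGKM21]. Those theorems concern the replacement of one sample point, whereas we need stability under every perturbation that is small in $\|\cdot\|$. We borrow several of their tools. The interaction with an online learner follows [HR10, BLM20]. Lemma 15 reformulates the irreducibility method of [GGKM21], as refined by Lyu [Lyu25]. Our use of Ramsey's theorem follows [ALMM19], and Theorem 12 uses a reconstruction argument in the style of [DN03].

**Metric Geometry.** Interlacing sets were used as an obstruction to embeddings by Kalton [Kal07]. Averaging along a reversible Markov chain, as in Theorem 13, is the idea behind Ball's Markov cotype [Bal92].

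## 3 Smooth ECE for a Class of Events

Let $\Delta$ be the set of distributions on $Y$, and $e_y$ the point mass at $y$. Throughout, $(f,y)\sim\mathcal D$ is a forecast in $\Delta$ together with an outcome. A *test* is a function $h=\pm\mathbf 1_A$ with $A\in\mathcal F$, so that $\|a\|=\max_h\langle h,a\rangle$. We write $\mathsf{ECE}(f,y):=\mathbb E\|\mathbb E[e_y-f\mid f]\|$. Unless stated otherwise, $C$ denotes an absolute constant that may change between occurrences.

The Littlestone dimension is defined recursively. The empty class has dimension $-1$, and a nonempty class has dimension at least $0$. A class has dimension at least $j+1\ge1$ if, for some $y$, the events containing $y$ and the events omitting $y$ both form classes of dimension at least $j$. The dual dimension exchanges the roles of outcomes and events. A class of dimension $d$ has VC dimension at most $d$ and dual dimension at most $2^{2^{d+2}}$ [BLM20].

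### 3.1 Consistent calibration measures

A random forecast $g$ is *calibrated* if $\mathbb E[e_y\mid g]=g$. A *post-processing* of $f$ is a random variable generated from $f$ using fresh randomness.

**Definition (Distance to calibration).** The lower distance $\underline{\mathrm{dCE}}(\mathcal D)$ is the infimum of $\mathbb E\|f-g\|$ over calibrated $g$ jointly distributed with $(f,y)$. The upper distance $\overline{\mathrm{dCE}}(\mathcal D)$ is the same infimum over calibrated post-processings $g$ of $f$.

These notions are from [BGHN23], with randomization allowed as in [BN23]. The distance to the nearest calibrated randomized predictor on the underlying features lies between the two. A measure that sees only $(f,y)$ must therefore be comparable to both.

**Definition (Consistency).** Let $\mathfrak F$ be a family of finite systems $(Y,\mathcal F)$, such as all finite restrictions of an infinite class. A measure $\mu\geq0$ is *consistent on $\mathfrak F$* if there are $c,\alpha>0$, depending only on $\mathfrak F$, such that for every system and every $\mathcal D$,
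$$\overline{\mathrm{dCE}}\le c\,\mu^\alpha\qquad\text{and}\qquad\mu\le c\,\underline{\mathrm{dCE}}^{\,\alpha}.$$

For binary outcomes the two distances are quadratically related [BGHN23], so this agrees with the definition used in [BN23].

**Definition (Weak calibration error).** A *bettor* assigns to each $p\in\Delta$ a distribution $\rho(p)$ on tests, with $\mathrm{TV}(\rho(p),\rho(p'))\le\|p-p'\|$. We put
$$\mathrm{wCE}(\mathcal D):=\sup_\rho\ \mathbb E_{(f,y)\sim\mathcal D}\,\mathbb E_{h\sim\rho(f)}\langle h,e_y-f\rangle .$$
The Lipschitz condition applies to the distribution of the test, and not merely to its mean.

### 3.2 Defining smECE

A *kernel* $K$ maps each $p\in\Delta$ to a random signal $Z\sim K(p)$ in a standard Borel space. It has *accuracy* $\sigma$ if some decoder $\hat p$ with values in $\Delta$ satisfies $\mathbb E\|\hat p(Z)-p\|\le\sigma$ for every $p$. It is *$L$-Lipschitz* if $\mathrm{TV}(K(p),K(p'))\le L\|p-p'\|$. With $Z\sim K(f)$, define
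$$\mathsf{smECE}_K(\mathcal D):=\mathbb E\,\big\|\mathbb E[e_y-f\mid Z]\big\| .$$

A *smoothing scheme* is a collection $(K_\sigma)_{0<\sigma\le1}$ with two properties. Each $K_\sigma$ has accuracy $\sigma$, and for $\sigma'>\sigma$ the kernel $K_{\sigma'}$ is $K_\sigma$ followed by a further randomized map. The second property is that of a proper kernel family in [BN23]. By Jensen's inequality it makes $\mathsf{smECE}_{K_\sigma}$ non-increasing in $\sigma$. The scheme may depend on $(Y,\mathcal F)$ but not on $\mathcal D$.

**Definition (SmoothECE).** $\mathsf{smECE}(\mathcal D):=\inf\{\sigma:\mathsf{smECE}_{K_\sigma}(\mathcal D)\le\sigma\}$.

For two outcomes and the reflected Gaussian kernel, this is the measure of [BN23]. We can now state our main result.

**Theorem 1.** For every family $\mathfrak F$ of finite set systems, the following are equivalent.

- **(a)** The Littlestone dimension is bounded on $\mathfrak F$.
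- **(b)** For some choice of smoothing schemes, $\mathsf{smECE}$ is consistent on $\mathfrak F$.
- **(c)** For every $\varepsilon>0$ there is $\delta>0$ such that each system in $\mathfrak F$ has a randomized map $\kappa:\Delta\to\Delta$ with $\mathbb E\|\kappa(p)-p\|\le\varepsilon$ for all $p$, and with $\mathsf{ECE}(\kappa(f),y)\le\varepsilon$ whenever $\underline{\mathrm{dCE}}(\mathcal D)\le\delta$.
- **(d)** $\mathrm{wCE}$ is consistent on $\mathfrak F$.

### 3.3 smECE is consistent on Littlestone classes

Two inequalities hold for every class. They are proved in Appendix A.1.

**Lemma 2.** If $Z$ is a post-processing of $f$ and $\mathbb E\|\hat p(Z)-f\|\le\sigma$, then
$$\overline{\mathrm{dCE}}\le\mathbb E\|\mathbb E[e_y-f\mid Z]\|+2\sigma .$$
In particular, $\overline{\mathrm{dCE}}\le3\,\mathsf{smECE}$ for every scheme.

**Lemma 3.** We have $\mathrm{wCE}\le3\,\underline{\mathrm{dCE}}$. If $K$ is $L$-Lipschitz with $L\ge1$, then $\mathsf{smECE}_K\le L\cdot\mathrm{wCE}$.

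So it suffices to find accurate Lipschitz kernels. Let $d,d^*\ge1$ be integer upper bounds on the Littlestone dimension and its dual.

**Theorem 4.** There is a smoothing scheme in which $K_\sigma$ is $L(\sigma)$-Lipschitz, where
$$L(\sigma)=C\,d^3\sqrt{d^*}\,\sigma^{-2}\ln^{3/2}(ed^*/\sigma).$$
The signal of $K_\sigma$ is a sequence of $T(\sigma)\le Cd^*\sigma^{-2}\ln(ed^*/\sigma)$ tests.

**Theorem 5.** For this scheme, if $\mathrm{wCE}(\mathcal D)\le w$ with $0<w\le1$, then
$$\tfrac13\,\overline{\mathrm{dCE}}(\mathcal D)\le\mathsf{smECE}(\mathcal D)\le C\,d\,(d^*)^{1/6}\,w^{1/3}\sqrt{\ln(ed^*/w)} .$$

*Proof.* The first inequality is Lemma 2. Let $\sigma$ be the right-hand side. We may assume $\sigma\le1$. Since $\sigma\ge w$, a large enough constant gives $L(\sigma)w\le\sigma$. Lemma 3 then gives $\mathsf{smECE}_{K_\sigma}\le\sigma$. ∎

Together with Lemma 3, this shows that (a) implies (b) and (d). For (c), let $\kappa(p)$ be the decoded signal of $K_\sigma$. Then $\mathsf{ECE}(\kappa(f),y)\le\mathsf{smECE}_{K_\sigma}+\sigma\le3L(\sigma)\delta+\sigma$, and we take $\sigma=\varepsilon/2$ and $\delta$ small.

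*Remark.* A class of VC dimension $v$ on $k$ outcomes has Littlestone dimension at most $v\log_2(k+1)$ and dual dimension at most $\log_2k$. For fixed $v$, Theorem 5 therefore loses only a polylogarithmic factor in $k$.

### 3.4 Constructing the kernel

The key ingredient is a soft maximum over tests whose smoothness does not depend on $|\mathcal F|$. Write $H(P,Q):=\|\sqrt P-\sqrt Q\|_2$ for the Hellinger distance. It satisfies $\mathrm{TV}\le H$ and does not increase under randomized maps.

**Lemma 6.** For $0<\gamma\le1$, one can assign to each $a\in\mathbb R^Y$ with $\|a\|_1\le2$ a distribution $M(a)$ on tests so that
$$\mathbb E_{h\sim M(a)}\langle h,a\rangle\ge\|a\|-\gamma,\qquad H(M(a),M(a'))\le\Lambda\|a-a'\|,$$
where $\Lambda=Cd^3\gamma^{-1}\ln(e/\gamma)$.

The proof is in Appendix A.2. We also use the standard regret bound from sequential Rademacher complexity [RST15], applied to the dual class. Signs on the tests do not change this complexity. For each $T$, there is a rule choosing $\hat p_t\in\Delta$ as a function of $h_1,\dots,h_{t-1}$ such that, for all sequences of tests and all $p\in\Delta$,
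$$\sum_{t=1}^T\langle h_t,p-\hat p_t\rangle\le C\sqrt{d^*T\ln(T+1)}.\tag{1}$$

*Proof of Theorem 4.* First fix one scale $\sigma$. Take $\gamma=\sigma/2$, and take $T=O(d^*\sigma^{-2}\ln(ed^*/\sigma))$ so that the right side of (1) is at most $\sigma T/2$. On input $p$, draw $h_t\sim M(p-\hat p_t)$ for $t=1,\dots,T$ and output $(h_1,\dots,h_T)$. The decoder returns $\hat p=\frac1T\sum_t\hat p_t$. By Lemma 6 and (1),
$$\mathbb E\|p-\hat p\|\le\frac1T\sum_t\mathbb E\|p-\hat p_t\|\le\frac1T\sum_t\mathbb E\langle h_t,p-\hat p_t\rangle+\frac\sigma2\le\sigma .$$

Let $\|p-p'\|=\delta$. After any fixed history, the guess $\hat p_t$ is the same for both inputs. The two conditional laws $P,Q$ of $h_t$ therefore have affinity $\sum_h\sqrt{P(h)Q(h)}\ge1-\Lambda^2\delta^2/2$. Summing out the rounds from last to first, the two transcripts have affinity at least $(1-\Lambda^2\delta^2/2)_+^T\ge1-T\Lambda^2\delta^2/2$. Hence the kernel is $\sqrt T\Lambda$-Lipschitz.

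To obtain a scheme, let $K_\sigma$ output independent transcripts at the scales $2^{-j}$, for $0\le j\le\lceil\log_2(1/\sigma)\rceil$, and decode the last one. Coarser kernels are obtained by discarding transcripts. The Lipschitz constants and the lengths add up, and both sums are geometric. ∎

### 3.5 Sample Efficiency

**Proposition 7.** Let $k=|Y|$, and let $\hat{\mathcal D}$ be the empirical distribution of $n$ independent samples. For the scheme of Theorem 4,
$$\mathbb E\sup_{\sigma\ge\sigma_0}\big|\mathsf{smECE}_{K_\sigma}(\hat{\mathcal D})-\mathsf{smECE}_{K_\sigma}(\mathcal D)\big|\le2\sqrt{k\,(2|\mathcal F|)^{T(\sigma_0)}/n}.$$

*Proof.* The array $\big(K_{\sigma_0}(z\mid f)(e_y-f)\big)_z$ has at most $k(2|\mathcal F|)^{T(\sigma_0)}$ entries and Euclidean norm at most $2$. By Cauchy–Schwarz, the expected $\ell_1$ error of its empirical mean is at most the stated bound. For $\sigma\ge\sigma_0$, each $\mathsf{smECE}_{K_\sigma}$ is a function of this mean that is 1-Lipschitz in $\ell_1$. ∎

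Since $|\mathcal F|\le(k+1)^d$, polynomially many samples in $k$ suffice at any fixed dimension, scale and accuracy.

## 4 The Limits of Smoothing

### 4.1 Bounded Littlestone dimension is necessary

We use three lemmas, proved in Appendix A.3. The first says that a kernel which separates nearby forecasts overstates the calibration error.

**Lemma 8.** Let $p,p'\in\Delta$, with $p(A)=1/2$ for some $A\in\mathcal F$. There is $\mathcal D$ with $\underline{\mathrm{dCE}}(\mathcal D)\le\|p-p'\|$ such that every kernel satisfies
$$\mathsf{smECE}_K(\mathcal D)\ge\tfrac12\mathrm{TV}(K(p),K(p'))-\tfrac12\|p-p'\|.$$

**Lemma 9.** If $\mathcal F$ shatters $2n$ outcomes, then some $\mathcal D$ has $\underline{\mathrm{dCE}}\le1/n$ and $\overline{\mathrm{dCE}}\ge1/2$.

Two $m$-element sets of integers $S,S'$ *interlace* if $s_1<s_1'<s_2<\dots<s_m<s_m'$.

**Lemma 10.** For all $m$ and $\eta>0$ there is $N$ with the following property. Assign to each $m$-subset $S\subset[N]$ a nonnegative measure $\pi_S$ on $[N]$ of mass at most $1$. Then there are interlacing $S,S'$ and a set $E\subset[N]$ with
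$$\pi_S([s_1,s_m])\le\pi_S(E)-\pi_{S'}(E)+\eta .$$

**Proposition 11.** Suppose the Littlestone dimension is unbounded on $\mathfrak F$, and let $0<\delta\le1/8$. Some system in $\mathfrak F$ has both of the following properties.

1. For every kernel $K$ of accuracy $1/8$, some $\mathcal D$ has $\underline{\mathrm{dCE}}\le\delta$ and $\mathsf{smECE}_K\ge1/4$.
2. Some $\mathcal D$ has $\mathrm{wCE}\le\delta$ and $\overline{\mathrm{dCE}}\ge1/4$.

*Proof.* If the VC dimension is unbounded, both claims follow from Lemmas 9, 2 and 3. So assume it is at most $v$, where $v\ge1$. Put $\eta=\delta/(4v)$, take an even $m\ge(v+1)/\eta$, and take $N$ from Lemma 10.

A class of Littlestone dimension $d$ contains $\lfloor\log_2d\rfloor$ thresholds, meaning outcomes $y_i$ and events $A_j$ with $y_i\in A_j$ exactly when $i\le j$ (Shelah and Hodges; see [ALMM19]). Thus $\mathfrak F$ contains arbitrarily long sequences of thresholds. Color each increasing $(v+1)$-tuple of the $y_i$ by a membership pattern that no event realizes on it. By Ramsey's theorem, we may pass to a subsequence $y_1,\dots,y_N$ on which the color is constant.

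Along this subsequence, the indicator of each event changes value at most $2v$ times. Otherwise it has $2v+2$ consecutive blocks, and choosing one point from each successive pair of blocks realizes any pattern. So each event is a union of at most $v+1$ intervals. Let $p_S$ be uniform on $\{y_i:i\in S\}$. For interlacing $S,S'$ we get
$$\|p_S-p_{S'}\|\le(v+1)/m\le\eta.$$

*Claim 1.* Draw $Z\sim K(p_S)$, and let $\pi_S$ be the law of the least $j$ with $\hat p(Z)(A_j)\ge1/2$, when such a $j$ exists. With probability at least $3/4$ we have $\|\hat p(Z)-p_S\|<1/2$, and then $j\in[s_1,s_m]$. Lemma 10 gives interlacing sets with $\mathrm{TV}(K(p_S),K(p_{S'}))\ge3/4-\eta$. Since $m$ is even, some $A_j$ has $p_S(A_j)=1/2$. Lemma 8 now gives $\underline{\mathrm{dCE}}\le\eta$ and $\mathsf{smECE}_K\ge3/8-\eta\ge1/4$.

*Claim 2.* Pair the forecast $p_S$ with the outcome $y_{s_1}$. Consider any bettor $\rho$ defined on the finite set of forecasts $p_S$, and for $i<N$ put
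$$\pi_S(i)=\frac1{2v}\Pr_{h\sim\rho(p_S)}[h(y_i)\ne h(y_{i+1})].$$
Each $\pi_S(E)$ is the mean of a $[0,1]$-valued function of $h$. Hence $\pi_S(E)-\pi_{S'}(E)\le\eta$ for interlacing sets, and Lemma 10 gives an $S$ with $\pi_S([s_1,s_m])\le2\eta$. The payoff $\langle h,e_{y_{s_1}}-p_S\rangle$ is at most $1$, and it vanishes unless $h$ changes value between $y_{s_1}$ and $y_{s_m}$. So the expected payoff at this $S$ is at most $4v\eta=\delta$.

These bettors form a compact convex set. By the minimax theorem, a single distribution over $S$ holds all of them to payoff at most $\delta$. This defines $\mathcal D$ with $\mathrm{wCE}\le\delta$.

Now let $g$ be calibrated and write $y=y_I$. Almost surely $g$ is supported on the $y_i$, so
$$\mathbb E[g(A_I)\mid g]=\sum_{j\le i}g(y_i)g(y_j)\ge1/2.$$
On the other hand $f(A_I)=1/m$. Thus even the lower distance is at least $1/2-1/m\ge1/4$. ∎

*End of the proof of Theorem 1.* Suppose (a) fails. By Claim 1 and monotonicity, every choice of schemes has $\mathsf{smECE}\ge1/8$ on distributions with arbitrarily small $\underline{\mathrm{dCE}}$. So (b) fails. A map $\kappa$ as in (c), with $\varepsilon=1/16$, would be a kernel of accuracy $\varepsilon$ with $\mathsf{smECE}_\kappa\le2\varepsilon$ whenever $\underline{\mathrm{dCE}}\le\delta$. This contradicts Claim 1. Finally, Claim 2 shows that (d) fails. ∎

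The proof rules out every modulus of continuity, and not only polynomial ones.

### 4.2 The cube root is optimal

**Theorem 12.** For every $r\ge1$ there is a family of Littlestone dimension at most $r+1$ on which, for any choice of schemes, a uniform bound $\mathsf{smECE}\le c\,\underline{\mathrm{dCE}}^{\,\alpha}$ forces
$$\alpha\le\frac{r+1}{3r+1}.$$

The proof is in Appendix A.4. Letting $r$ grow shows that the exponent $1/3$ in Theorem 5 cannot be increased, whatever dependence on the dimension is allowed.

## 5 Beyond Fixed Kernels

Some consistent measure exists on $\mathfrak F$ exactly when $\overline{\mathrm{dCE}}$ is bounded by a constant times a power of $\underline{\mathrm{dCE}}$. In that case $\underline{\mathrm{dCE}}$ itself is one. Bounded Littlestone dimension is sufficient for this by Theorem 5, and bounded VC dimension is necessary by Lemma 9. We show that neither implication reverses.

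**Theorem 13.** Let $Y\subset\mathbb R^r$ be finite, and let the events be the orthants $\{y:y\le\tau\}$, with inequalities taken coordinatewise. Then
$$\overline{\mathrm{dCE}}(\mathcal D)\le30\,r\,\underline{\mathrm{dCE}}(\mathcal D)^{1/(r+3)} .$$

The proof, in Appendix A.5, still uses smoothing. Given a calibrated $g$ close to $f$, we alternately resample $g$ given $f$ and $f$ given $g$, and stop at a random time. Orthants have unbounded Littlestone dimension, so by Theorem 1 the dependence of this kernel on $\mathcal D$ cannot be removed.

**Theorem 14.** For every integer $t\ge4$ there are a system of VC dimension at most $8$ and a distribution with $\underline{\mathrm{dCE}}\le1/t$ and $\overline{\mathrm{dCE}}\ge1/10$.

The proof is in Appendix A.6.

## 6 Conclusion

Kernel smoothing measures the distance to calibration, uniformly in the number of outcomes, exactly for the event classes that are online learnable. Outside these classes the distance may still be measurable by other means, as it is for the Kolmogorov metric, or it may not be measurable at all.

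**Limitations.** We do not give an efficient implementation of the kernel in Theorem 4, and we have not optimized its dependence on $d$ and $d^*$. Theorem 13 concerns the population distribution and does not supply an estimator. Section 5 places the existence of a consistent measure strictly between the Littlestone and VC conditions, but does not characterize it.

## A Appendix

### A.1 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* The forecast $g=\mathbb E[e_y\mid Z]$ is a calibrated post-processing, and
$$g-f=\mathbb E[e_y-f\mid Z]+\mathbb E[f-\hat p(Z)\mid Z]+(\hat p(Z)-f).$$
Each of the last two terms has expected norm at most $\sigma$. ∎

*Proof of Lemma 3.* Let $g$ be calibrated and let $\rho$ be a bettor. Replacing $\langle h,e_y-f\rangle$ by $\langle h,e_y-g\rangle$ changes the expected payoff by at most $\mathbb E\|f-g\|$. Since $|\langle h,e_y-g\rangle|\le1$, replacing $\rho(f)$ by $\rho(g)$ changes it by at most a further $2\mathbb E\|f-g\|$. The expected payoff is then zero, by calibration.

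For the second claim, choose for each signal $z$ a test $h_z$ attaining $\|\mathbb E[e_y-f\mid Z=z]\|$. On input $p$, with probability $1/L$ output $h_Z$ for $Z\sim K(p)$. Otherwise output a fixed test with a uniformly random sign. This is a bettor, and its expected payoff is $\mathsf{smECE}_K/L$. ∎

### A.2 Proof of Lemma 6

Identify events with their indicator functions. For $\mathcal G\subseteq\mathcal F$ and a partial assignment $\alpha$ of bits to outcomes, let $\mathcal G[\alpha]$ consist of the members of $\mathcal G$ that extend $\alpha$. Put $b=\lceil C(d/\gamma)\ln(ed/\gamma)\rceil$ and $b_\ell=b\,2^{d-\ell}$. For $0\le\ell\le d$, define the list
$$\mathcal L_\ell(\mathcal G):=\big\{s\in\{0,1\}^Y:\ \mathrm{Ldim}\,\mathcal G[s|_S]\ge\ell\text{ for all }S\subseteq Y\text{ with }|S|\le b_\ell\big\}.$$
Each list grows with $\mathcal G$ and is empty when $\mathcal G$ is empty.

**Lemma 15.** If $\mathcal L_j(\mathcal G)=\emptyset$ for all $\ell<j\le d$, then $|\mathcal L_\ell(\mathcal G)|\le(b2^d)^d$.

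*Proof.* Call $\mathrm{Ldim}\,\mathcal G[\alpha]$ the rank of $\alpha$. For $j=d,d-1,\dots,\ell$ we build a collection $\mathcal A_j$ of at most $\prod_{i>j}(b_i+1)$ partial assignments. Each has rank at most $j$ and assigns at most $\sum_{i>j}b_i$ outcomes, and every function in $\{0,1\}^Y$ extends one of them. Start with $\mathcal A_d$ containing only the empty assignment.

Let $j>\ell$, and let $\alpha\in\mathcal A_j$ have rank exactly $j$. At each $y$, at most one bit can be added to $\alpha$ without lowering the rank. So there is a function $s$ such that, for every $y$, adding $y\mapsto1-s(y)$ lowers the rank or contradicts $\alpha$. Since $s\notin\mathcal L_j(\mathcal G)$, some $S$ with $|S|\le b_j$ has $\mathrm{Ldim}\,\mathcal G[s|_S]<j$. Replace $\alpha$ by $\alpha\cup s|_S$ and by the assignments $\alpha\cup\{y\mapsto1-s(y)\}$ for $y\in S$, discarding contradictory ones. Doing this for each such $\alpha$ gives $\mathcal A_{j-1}$.

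Suppose two members of $\mathcal L_\ell(\mathcal G)$ extend the same $\alpha\in\mathcal A_\ell$ and differ at $y$. Since $1+\sum_{i>\ell}b_i\le b_\ell$, both extensions of $\alpha$ at $y$ have rank at least $\ell$. Then $\alpha$ has rank at least $\ell+1$, a contradiction. Hence $|\mathcal L_\ell(\mathcal G)|\le|\mathcal A_\ell|\le(b2^d)^d$. ∎

**Lemma 16.** Every $s\in\mathcal L_\ell(\mathcal G)$ is within $\gamma/8$, in $\ell_\infty(Y)$, of a convex combination of members of $\mathcal G$.

*Proof.* Fix a distribution on $Y$. The sets $\{y:h(y)\ne s(y)\}$, for $h\in\mathcal G$, form a class of VC dimension at most $d$. By the $\varepsilon$-net theorem [HW87], some $S$ of size at most $b$ meets every one of these sets that has probability greater than $\gamma/8$. The class $\mathcal G[s|_S]$ is nonempty, and each of its members differs from $s$ with probability at most $\gamma/8$. The minimax theorem now gives a distribution on $\mathcal G$ with $\Pr[h(y)\ne s(y)]\le\gamma/8$ for every $y$. ∎

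*Proof of Lemma 6.* A *candidate* is a triple $c=(\epsilon,\ell,s)$ with $\epsilon=\pm1$ and $s\in\mathcal L_\ell(\mathcal F)$. For each such $s$, use Lemma 16 to fix a distribution $\nu_s$ on $\mathcal F$ whose mean is within $\gamma/8$ of $s$. None of this depends on $a$.

Given $a$, let $\mathcal F_{\epsilon,t}=\{h\in\mathcal F:\epsilon\langle h,a\rangle\ge t\}$ and $\beta=\gamma/(2d+2)$. Define
$$\tau(c)=\max\{t:s\in\mathcal L_\ell(\mathcal F_{\epsilon,t})\},\qquad W=\max_c\,(\tau(c)+\ell\beta),$$
$$u(c)=\big(\tau(c)+(\ell+1)\beta-W\big)_+ .$$
Then $\max_cu(c)=\beta$. Put $B=2(d+1)(b2^d)^d$ and $n=\lceil\ln(2B)\rceil=O(d^2\ln(e/\gamma))$. To sample from $M(a)$, choose $c$ with probability proportional to $u(c)^{2n}$, draw $h\sim\nu_s$, and output $\epsilon h$.

*Accuracy.* A test attaining $\|a\|$ gives a candidate with $\ell=0$ and $\tau=\|a\|$, so $W\ge\|a\|$. If $u(c)>0$, then $\tau(c)>W-(d+1)\beta\ge\|a\|-\gamma/2$. By Lemma 16, the mean of $\nu_s$ is within $\gamma/4$ of a convex combination of members of $\mathcal F_{\epsilon,\tau(c)}$. Since $\|a\|_1\le2$,
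$$\mathbb E_{h\sim\nu_s}\epsilon\langle h,a\rangle\ge\tau(c)-\gamma/2\ge\|a\|-\gamma.$$

*Sparsity.* Fix $\epsilon$ and $\ell$. Let $t$ be the least value of $\tau(c)$ among the candidates $(\epsilon,\ell,s)$ with $u(c)>0$, if there are any. All these $s$ lie in $\mathcal L_\ell(\mathcal F_{\epsilon,t})$. Also $t+(\ell+1)\beta>W$, so the definition of $W$ forces $\mathcal L_j(\mathcal F_{\epsilon,t})=\emptyset$ for $j>\ell$. Applying Lemma 15 and summing over $\epsilon$ and $\ell$, we see that $u$ has at most $B$ nonzero entries.

*Smoothness.* Let $\|a-a'\|=\delta$, and use primes for quantities defined from $a'$. We have $\mathcal F_{\epsilon,t}\subseteq\mathcal F'_{\epsilon,t-\delta}$, and likewise with the roles exchanged. So $|\tau-\tau'|\le\delta$ and $|u-u'|\le2\delta$ entrywise.

Let $v=\max(u,u')$, and take powers of vectors entrywise. The vector $v$ has at most $2B$ nonzero entries and its maximum is $\beta$. Hölder's inequality gives
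$$\sum_cv(c)^{2n-2}\le(2B)^{1/n}\Big(\sum_cv(c)^{2n}\Big)^{1-1/n}\le\frac e{\beta^2}\sum_cv(c)^{2n}.$$
Therefore
$$\|u^n-u'^n\|_2\le2n\delta\,\|v^{n-1}\|_2\le\frac{2\sqrt{2e}\,n\delta}\beta\max\big(\|u^n\|_2,\|u'^n\|_2\big).$$
For nonzero vectors $x,x'$, the corresponding unit vectors differ by at most $2\|x-x'\|_2/\max(\|x\|_2,\|x'\|_2)$. So the two laws of $c$ have Hellinger distance at most $10n\delta/\beta$. The output is a fixed randomized function of $c$, and the lemma follows with $\Lambda=10n/\beta$. ∎

### A.3 Proofs of Lemmas 8, 9 and 10

*Proof of Lemma 8.* Draw $y\sim p$. Set $f=p$ if $y\in A$, and $f=p'$ otherwise. The constant forecast $p$ is calibrated, which bounds $\underline{\mathrm{dCE}}$. Testing only the event $A$ shows that $\mathsf{smECE}_K$ is at least the total mass of
$$\big|\tfrac14K(p)-\tfrac12p'(A)K(p')\big|.$$
The claim follows because $|p'(A)-1/2|\le\|p-p'\|$. ∎

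*Proof of Lemma 9.* Split the shattered set into $n$ pairs. Choose one point from each pair independently and uniformly, and let $f$ be uniform on the chosen points. Let $y$ be independent of $f$ and uniform on all $2n$ points. A post-processing of $f$ is independent of $y$, so a calibrated one must be uniform on all $2n$ points. Some event contains the chosen points and none of the other $n$, so $\overline{\mathrm{dCE}}\ge1/2$.

Now obtain $g$ from $f$ by changing the choice in the pair containing $y$ to $y$ itself. Then $\|f-g\|\le1/n$. Every combination of a value of $g$ and a point $y$ in its support has the same probability, so $g$ is calibrated. ∎

*Proof of Lemma 10.* Color each set $X=\{w_0<\dots<w_m\}\subset[N]$ by the vector
$$\Big(\big\lfloor(2m/\eta)\,\pi_{X\setminus\{w_i\}}([1,w_i])\big\rfloor\Big)_{i=0}^m .$$
The number of colors does not depend on $N$. For large $N$, Ramsey's theorem gives a monochromatic set $\{x_1<\dots<x_{4m+1}\}$. Suppose $S$ is an $m$-subset of it, and $x<x'$ are two of its other elements with no element of $S$ between them. Comparing the colors of $S\cup\{x\}$ and $S\cup\{x'\}$ gives $\pi_S((x,x'])\le\eta/(2m)$.

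For $1\le j\le2m$, put $I_j=(x_{2j-1},x_{2j+1}]$. Take
$$S=\{x_{2j}:j\text{ odd}\},\qquad S'=\{x_{2j}:j\text{ even}\},\qquad E=\bigcup_{j\text{ odd}}I_j .$$
Then $\pi_{S'}(E)\le\eta/2$ and $\pi_S(\bigcup_{j\text{ even}}I_j)\le\eta/2$. The intervals $I_j$ cover $[s_1,s_m]$, which proves the claim. ∎

### A.4 Proof of Theorem 12

Let $q$ be prime and $n=q^r$. The outcomes are the points of $\mathbb F_q^r$ and two further symbols $\star,\diamond$. The events are $\{\star\}$ and the zero sets of affine functions on $\mathbb F_q^r$. An online learner that predicts with the intersection of all events containing the positive examples so far makes at most $r+1$ mistakes. So the Littlestone dimension is at most $r+1$.

A uniformly random affine function takes pairwise independent uniform values. Hence for $a\in\mathbb R^Y$, the mass that $a$ gives to its zero set has variance $\frac1q(1-\frac1q)\sum_{i\in\mathbb F_q^r}a_i^2$. It follows that
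$$\sum_{i\in\mathbb F_q^r}a_i^2\le2q\,\|a\|^2 .\tag{2}$$

For $x\in\{0,1\}^n$, let $p_x$ put mass $x_i/(2n)$ on the point $i$, mass $1/2$ on $\star$, and the rest on $\diamond$. Put $\sigma=1/(16\sqrt{2qn})$. Draw $x$ uniformly and $Z\sim K_\sigma(p_x)$, and guess $x_i=1$ when $\hat p(Z)_i>1/(4n)$. Each wrong guess requires an error of at least $1/(4n)$ in that coordinate. If $\omega$ is the fraction of wrong guesses, (2) gives
$$\mathbb E\,\omega\le\mathbb E\sqrt\omega\le4\sqrt{2qn}\ \mathbb E\|\hat p(Z)-p_x\|\le1/4 .$$
Any rule for distinguishing two equally likely distributions errs with probability at least $(1-\mathrm{TV})/2$. So some $x,x'$ differing in one bit satisfy $\mathrm{TV}(K_\sigma(p_x),K_\sigma(p_{x'}))\ge1/2$, while $\|p_x-p_{x'}\|\le1/(2n)$.

Cut the segment from $p_x$ to $p_{x'}$ into $J=\lfloor\sqrt{2qn}\rfloor$ equal pieces. The endpoints $p,p'$ of some piece satisfy
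$$\mathrm{TV}(K_\sigma(p),K_\sigma(p'))\ge\frac1{2J},\qquad\|p-p'\|\le\frac1{2nJ}.$$
Lemma 8, with $A=\{\star\}$, gives $\mathcal D$ with $\mathsf{smECE}_{K_\sigma}\ge1/(8J)>\sigma$. By monotonicity,
$$\mathsf{smECE}(\mathcal D)\ge\sigma=\Omega\big(q^{-(r+1)/2}\big),\qquad\underline{\mathrm{dCE}}(\mathcal D)\le\frac1{2nJ}=O\big(q^{-(3r+1)/2}\big).$$
Letting $q\to\infty$ proves the theorem. ∎

### A.5 Proof of Theorem 13

Let $g$ be calibrated with $\mathbb E\|f-g\|\le\delta$, where $0<\delta\le1$. Put $\eta=1/\lfloor\delta^{-1/(r+3)}\rfloor$ and $t=\lceil\eta/\delta\rceil$. Then
$$\delta\le\eta^{r+3},\qquad\eta\le2\delta^{1/(r+3)},\qquad 1/t\le\delta/\eta\le\eta^{r+2},\qquad t\delta\le2\eta .$$

**The kernel.** Define a Markov kernel $P$ on two disjoint copies of $\Delta$, one for values of $f$ and one for values of $g$. From the first copy it samples $g$ given $f$, and from the second it samples $f$ given $g$. Let $\pi$ be the equal mixture of the two marginal laws. One step from $\pi$ produces the pair $(f,g)$ in random order. So for bounded $\Phi$,
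$$\mathbb E(\Phi(f)-\Phi(g))^2=2\,\mathbb E_\pi[\Phi\cdot(\Phi-P\Phi)].\tag{3}$$

Start the chain at $f$, using fresh randomness, and let $Z$ be its state after a number of steps uniform on $\{0,\dots,t-1\}$. Each step moves by at most $\delta$ in expectation, so $\mathbb E\|Z-f\|\le2\eta$. By Lemma 2,
$$\overline{\mathrm{dCE}}\le R+4\eta,\qquad\text{where }R:=\mathbb E\|\mathbb E[e_y-f\mid Z]\| .$$

For each value of $Z$, choose a sign $s$ and a corner $\tau$ whose test attains this norm. Let $\lambda_x$ be the law of $(s,\tau)$ when the chain starts at $x$. Writing $A_\tau=\{y\le\tau\}$, we have
$$R=\mathbb E\ \mathbb E_{\lambda_f}\big[s\,(\mathbf 1\{y\le\tau\}-f(A_\tau))\big].$$
Since the number of steps is uniform, telescoping gives
$$\Big\|\lambda_x-\int\lambda_{x'}P(x,dx')\Big\|_1\le2/t.\tag{4}$$

**Quantile coordinates.** For a forecast $x$, let $a^x(\tau)\in[0,1]^r$ have coordinates $x(\{y':y'_j\le\tau_j\})$. These sets are events, so $\|a^x(\tau)-a^{x'}(\tau)\|_\infty\le\|x-x'\|$. With independent $\xi_j$ uniform on $(0,1]$, put
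$$U_j=g(\{y':y'_j<y_j\})+\xi_j\,g(\{y':y'_j=y_j\}).$$
By calibration, each $U_j$ is uniform given $g$. Almost surely, for all $\tau$, we have $y\le\tau$ if and only if $U\le a^g(\tau)$.

Divide $[0,1]^r$ into $\eta^{-r}$ cubes of side $\eta$, and let $c(U)$ be the lower corner of the cube containing $U$. Let $\theta$ denote clipping to $[0,1]$. For each lower corner $c$, define
$$\varphi_c^\pm(a)=\theta\Big(\min_j\frac{a_j-c_j}\eta\pm1\Big).$$
These functions are $\eta^{-1}$-Lipschitz in $\ell_\infty$, and
$$\varphi^-_{c(U)}(a)\le\mathbf 1\{U\le a\}\le\varphi^+_{c(U)}(a).$$
The outer terms differ only if $|U_j-a_j|<2\eta$ for some $j$. For fixed $a$, this has probability at most $4r\eta$ given $g$.

Put $\psi_c(1,a)=\varphi^+_c(a)$ and $\psi_c(-1,a)=-\varphi^-_c(a)$, and define
$$\Phi_c(x)=\mathbb E_{\lambda_x}\psi_c(s,a^x(\tau)).$$

**The functions $\Phi_c$ vary slowly.** By (4) and the Lipschitz bound,
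$$|\Phi_c(x)-P\Phi_c(x)|\le\frac2t+\frac1\eta\int\|x-x'\|\,P(x,dx').$$
Since $|\Phi_c|\le1$, (3) gives $\mathbb E(\Phi_c(f)-\Phi_c(g))^2\le4/t+2\delta/\eta\le6\eta^{r+2}$. Summing over the cubes,
$$\mathbb E\max_c|\Phi_c(f)-\Phi_c(g)|\le\sqrt6\,\eta\le3\eta.\tag{5}$$

**Conclusion.** We now have
$$\begin{aligned}
\mathbb E\,\mathbb E_{\lambda_f}[s\mathbf 1\{y\le\tau\}]
&\le\mathbb E\,\Phi_{c(U)}(f)+\delta/\eta\\
&\le\mathbb E\,\Phi_{c(U)}(g)+4\eta\\
&\le\mathbb E\,\mathbb E_{\lambda_g}[s\,g(A_\tau)]+(4r+4)\eta\\
&\le\mathbb E\,\mathbb E_{\lambda_f}[s\,f(A_\tau)]+(4r+4)\eta+2/t+\delta .
\end{aligned}$$
The first line bounds the signed indicator by $\psi_{c(U)}(s,a^g(\tau))$ and then replaces $a^g$ by $a^f$. The second line uses (5). In the third, the draw from $\lambda_g$ is independent of $(y,U)$ given $g$, and $y$ has conditional law $g$. The fourth uses (4) at $x=g$, and then replaces $g(A_\tau)$ by $f(A_\tau)$.

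Thus $R\le(4r+7)\eta$, and $\overline{\mathrm{dCE}}\le(4r+11)\eta\le30r\,\delta^{1/(r+3)}$. ∎

### A.6 Proof of Theorem 14

Take a finite connected $t$-regular graph of girth greater than $20t$ [ES63]. The outcomes are its vertices and its directed edges. Each vertex $z$ is the center of two events:
$$B_z=\{v:\mathrm{dist}(z,v)\le t\},$$
$$O_z=\{(u\to v):\mathrm{dist}(z,u)\le2t,\ \mathrm{dist}(z,v)=\mathrm{dist}(z,u)+1\}.$$

**VC dimension.** Suppose a set $S$ of nine outcomes is shattered. It lies inside one event, with center $z_0$ say, so it consists only of vertices or only of edges. Every event meeting $S$ has its center within distance $4t$ of $z_0$. The ball of that radius is an isometrically embedded tree, so we may count the nonempty traces on $S$ in a tree.

Balls in a tree have VC dimension at most $2$. Indeed, among three vertices, the one nearest their median lies in every ball containing the other two. The sets $\{e:e\text{ points away from }z\}$ have VC dimension at most $1$, because deleting two edges leaves at most three components. By the Sauer–Shelah lemma, these classes have at most $46$ and $10$ traces on nine points. Each $O_z$ combines a ball condition on the tail of an edge with an orientation condition. So $S$ has at most $46\cdot10+1<2^9$ traces, a contradiction.

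**The forecasts.** Let $w_v$ be the law of the endpoint of a non-backtracking random walk from $v$, with length uniform on $\{1,\dots,t\}$. Let $p_v$ be the equal mixture of $w_v$ and the uniform distribution on edges entering $v$. At most one edge entering $v$ lies in $O_z$, so
$$p_v(O_z)\le1/(2t).\tag{6}$$

Let $j=\mathrm{dist}(v,z)$. If $j\le2t$, a walk of length $n$ ends at distance exactly $j+n$ from $z$, unless its first step is toward $z$, in which case it ends closer. If $j>2t$, it cannot reach $B_z$. In both cases,
$$0\le w_v(B_z)-(t-j)_+/t\le1/t .$$
Together with (6), this gives $\|p_u-p_v\|\le1/t$ for adjacent $u,v$.

**The lower distance.** Draw a uniformly random directed edge $(u\to v)$ and set $f=p_u$. With probability $1/2$ let $y$ be this edge, and otherwise draw $y\sim w_v$. Given $v$, the outcome has law $p_v$. So $p_v$ is calibrated, and $\underline{\mathrm{dCE}}\le1/t$.

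**The upper distance.** Let $g$ be a calibrated post-processing of $f$, and put $\varepsilon=\mathbb E\|f-g\|$. We may assume $\varepsilon\le1/4$. Let $z=z(g)$ be a vertex minimizing $\|g-p_z\|$.

With probability at least $1-4\varepsilon$ we have $\|g-p_u\|<1/4$, and hence $\|p_u-p_z\|<1/2$. Since $p_z(B_z)=1/2$, this forces $p_u(B_z)>0$, so $\mathrm{dist}(u,z)\le2t$. In that case at least $t-1$ of the edges leaving $u$ lie in $O_z$.

Given $u$, the outcome is independent of $g$, and with probability $1/2$ it is a uniformly random edge leaving $u$. Calibration and (6) now give
$$\tfrac38(1-4\varepsilon)\le\Pr[y\in O_{z(g)}]=\mathbb E\,g(O_{z(g)})\le\tfrac18+\varepsilon .$$
Hence $\varepsilon\ge1/10$. ∎
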